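\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\begin{document}
\title{\LARGE\bf Fast Lexicographic Enumeration of Objects with D-Finite Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\it Summary.} Ryabko's method ranks and unranks words of length $n$ in lexicographic order in polylogarithmic time per letter, provided that the ratios of consecutive prefix counts are short, easily computed fractions. Even simple constrained families violate this condition. We obtain the same bound, $O(\log^3 n)$ bit operations per letter, for every fixed family over a fixed alphabet whose prefix counts are coefficients of a multivariate D-finite series, taken at an easily computed index that moves a bounded distance with each letter. The bound holds in the worst case, and no tables are precomputed. It covers all regular and all LL languages, also under a fixed number of linear constraints on the letter counts. We then show where the speed-up ends. Every deterministic context-free language can be ranked and unranked lexicographically in $O(n^2\log^2 n)$ bit operations. For one such language, neither task takes time $O(n^{2-\varepsilon})$ unless the Strong Exponential Time Hypothesis fails.

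\section{Introduction}

Let $A$ be a finite ordered alphabet. A set of words $S\subset A^n$ is called a source. To rank (or encode) $x\in S$ is to find the number $code(x)$ of words of $S$ that precede $x$ lexicographically. To unrank (or decode) is to recover $x$ from that number. If $N(u)$ denotes the number of words of $S$ with prefix $u$, then Cover's formula [2] reads
\begin{equation}\label{cover}
code(x_1\dots x_n)=\sum_{i=1}^{n}\sum_{a<x_i}N(x_1\dots x_{i-1}a).
\end{equation}
It adds about $n$ numbers of about $n$ bits, so it takes quadratic time even when all the counts are tabulated.

Ryabko [1] found a way to avoid writing these numbers down. If the ratios $N(ua)/N(u)$ are easily computed fractions with denominators $n^{O(1)}$, his method takes $O(\log^3 n)$ bit operations per letter, given the multiplication algorithm of [3]. Permutations and words of constant weight are of this kind. The condition is fragile, however. For binary words without two adjacent ones, the ratios are quotients of Fibonacci numbers with up to $\Theta(n)$ digits.

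Some further families, such as run-length constrained words [4], have been treated individually. For a regular language, ranking alone is an easy case of binary splitting for matrix products [5]. Unranking by repeated ranking, as is done for Lyndon words in [6], costs an extra factor of $n$. The general exact methods known to us, for context-free languages [7] and for combinations of local and global constraints [8], spend at least order $n$ operations per letter. Faster general methods give up the exact rank. Examples are floating-point enumeration [9] and the recent arithmetic code of [10], which takes $O(\log^3 n)$ operations per letter once the conditional probabilities are available, and loses up to three bits.

We show that the exact rank and its inverse can be computed at Ryabko's speed for every {\it D-finite family} of sources. This means, roughly, that $N(u)$ is a coefficient of a fixed D-finite power series, and that each letter moves the index of the coefficient by a bounded, easily computed step. Examples over a fixed alphabet include Markov types of fixed order, balanced words with forbidden factors, words of bounded energy, all LL languages, and several classes of lattice walks. Unrestricted partitions of sets and of integers are not covered.

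One might hope for such a speed-up whenever the prefix counts are computable in polynomial time. Under the Strong Exponential Time Hypothesis (SETH) this is false already for deterministic context-free languages. For that class we prove an upper bound with exponent $2$ and a matching conditional lower bound.

Time is counted in bit operations on a multitape Turing machine, and $M(s)=O(s\log s)$ bounds the cost of multiplying or dividing $s$-bit integers [3]. Memory bounds leave out the workspace of a single such operation. The program for a family contains finitely many constants that depend on the family only. We do not estimate their size or the cost of finding them.

Section 2 explains the two ideas of the method. Sections 3 and 4 give the encoder and the decoder, and Section 5 gives examples. Deterministic context-free languages are treated in Section 6.

\section{The Main Idea}

Take the words over $\{0,1,2\}$ with a prescribed sum of letters. When $\ell$ letters and a sum $k$ remain, the number of completions is the coefficient $f(\ell,k)$ of $z^k$ in $(1+z+z^2)^\ell$. It satisfies
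\begin{align*}
(k+1)f(\ell,k+1)&=(\ell-k)f(\ell,k)+(2\ell-k+1)f(\ell,k-1),\\
f(\ell+1,k)&=f(\ell,k)+f(\ell,k-1)+f(\ell,k-2).
\end{align*}
These equations carry the pair $(f(\ell,k),f(\ell,k-1))$ to a neighbouring lattice point by a matrix of short fractions. The sum (\ref{cover}) is then obtained from a product of small matrices, which can be bracketed in a balanced way as in [1, 5]. Two obstacles keep this from being a general method.

The first is division by zero. The denominators of such matrices vanish on a hypersurface, and the path of a word may enter it, follow it and leave it many times. We replace the counts by a rational function that has them as residues, and displace the path by an infinitesimal $\varepsilon$. Such displacements are a known tool for recurrences in one variable [11]. What we need in addition is that a {\it constant} number of terms in $\varepsilon$ suffices along every path in several variables.

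The second obstacle concerns decoding. The decoder of [1], like the fast Euclidean algorithm [12], works with leading digits. Here the quantity whose sign selects the next letter is a linear form in several long numbers. It may be zero, or exponentially smaller than those numbers, and then their leading digits do not determine its sign. Our decoder reacts to such a cancellation by fetching the value of the offending form and keeping it for later use. The following claim implies that a bounded number of fetches is enough. It is related to the sign-preserving rounding of Frank and Tardos [13], but we shall need no lattice reduction.

For a vector $v$, let $|v|$ be the sum of the absolute values of its entries.

\medskip
{\bf Claim 1.} {\it Let $y\in\mathbb R^r$ and $H\ge1$. Let $\Phi$ be the set of nonzero integer rows $\varphi$ of length $r$ with $|\varphi|\le2^H$.

i) If $\varphi=\sum\lambda_j\varphi_j$, where $\varphi,\varphi_j\in\Phi$ and the $\varphi_j$ are linearly independent, then each $\lambda_j$ is a ratio of integers of absolute value at most $2^{rH}$.

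ii) $\Phi$ can be split into $r$ classes so that $|\varphi'y|\le r2^{rH}|\varphi y|$ whenever $\varphi$ and $\varphi'$ lie in the same class.}

\medskip
Proof. Part i) is Cramer's rule, since a determinant is bounded by the product of the norms of its rows.

For ii), choose $\psi_1,\dots,\psi_r\in\Phi$ in turn, so that $\psi_i$ minimizes $|\psi y|$ among the rows $\psi\in\Phi$ outside the span of $\psi_1,\dots,\psi_{i-1}$. The numbers $|\psi_iy|$ are nondecreasing. Put $\varphi$ in class $i$ if $i$ is least such that $\varphi$ lies in the span of $\psi_1,\dots,\psi_i$. The choice of $\psi_i$ and part i) give
$|\psi_iy|\le|\varphi y|\le r2^{rH}|\psi_iy|$. The claim follows.

\section{Fast Ranking}

An array $f:\mathbb N^d\to\mathbb Q$, $d\ge1$, is {\it D-finite} if the partial derivatives of all orders of $\sum f(k)t^k$ span a finite-dimensional space over $\mathbb Q(t_1,\dots,t_d)$. We extend $f$ by zero to $\mathbb Z^d$. Algebraic series are D-finite. D-finite series are closed under sums, products, termwise products and diagonals, where a diagonal keeps the coefficients at which two chosen indices agree [14, 15].

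Consider a family of sources over a fixed alphabet, each specified by its length $n\ge2$ and a fixed number of integer parameters of magnitude $O(n)$. We call the family {\it D-finite} if there are a D-finite array $f$ and a constant $c$ with the following property. In each source, the empty word $\Lambda$ and all words $ua$ with $a\in A$, $N(u)>0$ and $|u|<n$ carry labels $k(\cdot)\in\mathbb Z^d$ such that:
\begin{itemize}
\item[(D1)] $N(u)=f(k(u))$ for every labelled word $u$;
\item[(D2)] $|k(\Lambda)|\le cn$ and $|k(ua)-k(u)|\le c$;
\item[(D3)] while a word of $S$ is read from left to right, the labels of the current prefix $u$ and of its extensions $ua$ can be produced in $O(\log^3n)$ operations per letter, with $O(n\log n)$ bits of memory.
\end{itemize}
Finitely many arrays $f_q$ may be used in place of one, since $q$ can be made an extra coordinate. We assume $f\ne0$.

For an integer $m\ge0$, define a rational function of $\mu=(\mu_1,\dots,\mu_d)$ by
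\begin{equation}\label{F}
F(m,\mu)=\sum_{k\in\{0,\dots,m\}^d}\frac{f(k)}{(\mu_1-k_1)\cdots(\mu_d-k_d)} .
\end{equation}
Write $\xi=(m,\mu)$. A {\it unit step} is a vector $e\in\mathbb Z^{1+d}$ with $|e|=1$. A {\it path} is a sequence of lattice points in which consecutive points differ by unit steps.

\medskip
{\bf Lemma 1.} {\it For each coordinate axis there are a unit step $e$ along it and polynomials $p_0,\dots,p_s\in\mathbb Q[\xi]$, not all zero, such that $\sum_a p_a(\xi)F(\xi+ae)=0$ in $\mathbb Q(\mu)$ for every $m\ge0$.}

\medskip
Proof. The array $1/(k+\nu+1)$ has the D-finite series $(\ln(1-t')-\ln(1-t))/(t-t')$. Hence $f(k)/\prod_j(k_j+\nu_j+1)$ is D-finite in $(k,\nu)\in\mathbb N^{2d}$. Multiplying its series by $\prod_j(1-t_j)^{-1}$ forms the partial sums in $k$. Taking the diagonal $k_1=\dots=k_d=m$ then shows that the array $F(m,-\nu_1-1,\dots,-\nu_d-1)$ is D-finite.

Let $\Psi$ be its series, in variables $t_0,\dots,t_d$, and let $\theta_i=t_i\partial/\partial t_i$. Take a basis $\Psi_1=\Psi,\Psi_2,\dots$ of the span of its derivatives. Take a nonzero polynomial $\Delta$ such that every $\Delta\theta_i\Psi_l$ is a combination of the basis with polynomial coefficients. Fix $j$. By induction, each series $t_j^a\theta^\beta\Psi$ with $a+|\beta|\le L$ has the form $\Delta^{-L}\sum_lq_l\Psi_l$, with polynomials $q_l$ of degree $O(L)$.

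These expressions lie in a $\mathbb Q$-space of dimension $O(L^{d+1})$, while there are $\Theta(L^{d+2})$ pairs $(a,\beta)$. So for large $L$ there is a nontrivial linear relation. Comparing coefficients in it gives a recurrence of the stated form, valid for $m\ge0$ and all $\mu$ with negative integer entries. For fixed $m$, a rational function vanishing at all these points is zero. The lemma is proved.

\medskip
Consider sequences of elements of $\mathbb Q(\mu)$ indexed by $m$, and identify two sequences that agree for all large $m$. They form a vector space over $\mathbb Q(\xi)$, because a nonzero polynomial in $\xi$ remains a nonzero polynomial in $\mu$ for all large $m$. The group $\mathbb Z^{1+d}$ acts on this space by shifts.

Each relation of Lemma 1 can be solved for its first or last nonzero term. Therefore every shift of $F$ is a combination of the shifts in a fixed finite box. Choose a basis of their span that consists of shifts and begins with $F$, and write it as a column $Y$. There are unique matrices $T_v$ over $\mathbb Q(\xi)$ with
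\begin{equation}\label{shift}
Y(\xi+v)=T_v(\xi)Y(\xi),\qquad v\in\mathbb Z^{1+d}.
\end{equation}
By uniqueness,
\begin{equation}\label{cocycle}
T_{v+w}(\xi)=T_w(\xi+v)\,T_v(\xi).
\end{equation}

Let $D\in\mathbb Z[\xi]$ be a common denominator of the matrices $T_e$ for all unit steps $e$. Fix $m_0$ so large that, for each $m\ge m_0$, the polynomial $D(m,\cdot)$ is nonzero and (\ref{shift}) holds in $\mathbb Q(\mu)$ for all unit steps. Call a lattice point {\it admissible} if its first coordinate is at least $m_0$.

Choose an integer $g>\deg D$ and put
$$
\gamma=(0,\varepsilon,\varepsilon^g,\dots,\varepsilon^{g^{d-1}}),\qquad
\kappa=1+g+\dots+g^{d-1}.
$$
This substitution sends distinct monomials in $\mu$ of degree less than $g$ to distinct powers of $\varepsilon$. So for admissible $P$, the polynomial $D(P+\gamma)$ is nonzero and has degree less than $g^d$. The denominators in (\ref{F}) also remain nonzero. Hence
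$$
Y(P+e+\gamma)=T_e(P+\gamma)\,Y(P+\gamma)
$$
holds as an identity of Laurent series in $\varepsilon$.

By (\ref{F}), the pole of $Y(P+\gamma)$ has order at most $\kappa$. If $P=(m,k)$, only the term with index $k$ in $F(P+\gamma)$ can reach this order. Thus
\begin{equation}\label{residue}
[\varepsilon^{-\kappa}]\,F(P+\gamma)=f(k)\qquad\text{whenever }k_1,\dots,k_d\le m .
\end{equation}

\medskip
{\bf Lemma 2.} {\it There is a constant $c_0\ge1$ such that, for every path $P_0,\dots,P_t$ of admissible points with steps $e_1,\dots,e_t$, the product
$$T_{e_t}(P_{t-1}+\gamma)\cdots T_{e_1}(P_0+\gamma)$$
has a pole of order at most $c_0$ at $\varepsilon=0$.}

\medskip
Proof. Put $v=P_t-P_0$, and let $\Delta(\xi)$ be the least common denominator of the entries of $T_v(P_0+\xi)$. By (\ref{cocycle}), $\Delta$ divides $\prod_iD(P_i'+\xi)$ for {\it every} path $(P_i')$ from $P_0$ to $P_t$, admissible or not. We use this twice.

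First take the given path. Each irreducible factor of $\Delta$ divides some $D(P_i+\xi)$. At $\xi=\gamma$ it therefore becomes a nonzero polynomial of degree less than $g^d$. The product in the lemma is the value of $T_v(P_0+\xi)$ at $\xi=\gamma$. So it suffices to bound the number of irreducible factors of $\Delta$ that vanish at $\xi=0$, counted with multiplicity.

Fix linearly independent integer vectors $w_0,\dots,w_d$ at which the top homogeneous part of $D$ is nonzero. Then $D$ has at most $\deg D$ zeros on any line parallel to some $w_j$. Write $v=\sum n_jw_j+v'$ with integers $n_j$ and $|v'|=O(1)$. Build a second path as follows. For each $j$ in turn, repeat $|n_j|$ times a fixed sequence of unit steps with sum $\pm w_j$, the sign being that of $n_j$. Finish with $O(1)$ steps for $v'$.

For given $j$ and a given position in the repeated sequence, the visited points are distinct points of one line parallel to $w_j$. So the second path visits zeros of $D$ only $O(1)$ times. Each visit accounts for at most $\deg D$ factors that vanish at $0$. The lemma is proved.

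\medskip
Let $\mathcal Z$ be the space of columns of the same length as $Y$ whose entries are rational combinations of $\varepsilon^{-\kappa},\dots,\varepsilon^{c_0-1}$. Its dimension over $\mathbb Q$ is a constant. Let $B(P,e)$ be the linear map on $\mathcal Z$ that multiplies by $T_e(P+\gamma)$ and deletes all other powers of $\varepsilon$.

The entries of $T_e(P+\gamma)$ are quotients of polynomials of bounded degree, with integer coefficients of $O(\log(2+|P|))$ bits. So the matrix of $B(P,e)$ consists of fractions of this length, and $O(1)$ arithmetic operations produce it. For $Z\in\mathcal Z$, let $Z^*$ be the coefficient of $\varepsilon^{-\kappa}$ in the first entry. Put $P_0=(m_0,0,\dots,0)$, and let $Z_0\in\mathcal Z$ be the truncation of $Y(P_0+\gamma)$.

\medskip
{\bf Lemma 3.} {\it Along a path $P_0,\dots,P_t$ of admissible points, put $Z_i=B(P_{i-1},e_i)Z_{i-1}$. If $P_t=(m,k)$ with $k_1,\dots,k_d\le m$, then $Z_t^*=f(k)$.}

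\medskip
Proof. Write $U_i=T_{e_i}(P_{i-1}+\gamma)$ and $Y_i=Y(P_i+\gamma)$. Put $\eta_0=Z_0-Y_0$ and $\eta_i=Z_i-U_iZ_{i-1}$. We show by induction that every $\eta_i$ is divisible by $\varepsilon^{c_0}$. This is clear for $i=0$. For $i>0$,
$$
U_iZ_{i-1}=Y_i+\sum_{l<i}U_i\cdots U_{l+1}\eta_l ,
$$
and the sum has no pole by Lemma 2. Hence $U_iZ_{i-1}$ has a pole of order at most $\kappa$, and the truncation deletes only powers $\varepsilon^j$ with $j\ge c_0$. This completes the induction. It also shows that $Z_t-Y_t$ has no pole, so (\ref{residue}) gives the result.

\medskip
We can now describe the encoder. Put $m=\max(m_0,\lceil2cn\rceil)$, which bounds the coordinates of all labels. We use a register $R\in\mathbb Q$, initially $0$, and a register $Z\in\mathcal Z$, initially $Z_0$. To {\it go to} a word $u$ means to apply the maps $B(P,e)$ along a shortest path from the current point to $(m,k(u))$. Afterwards $Z^*=N(u)$, by Lemma 3.

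The program first goes to $\Lambda$. Then, for $i=1,\dots,n$ and each $a\le x_i$ in increasing order, it goes to $x_1\dots x_{i-1}a$ and, if $a<x_i$, performs $R\leftarrow R-Z^*$.

Every instruction is a linear map on the pair $(R,Z)$. The encoder writes each one as an integer matrix divided by a positive integer. It multiplies the matrices along a balanced binary tree, and does the same with the denominators. It applies the result to $(0,Z_0)$ and outputs $-R$.

\medskip
{\bf Theorem 1.} {\it For every D-finite family of sources, this encoder has the following properties:

i) it outputs the lexicographic rank of $x\in S$;

ii) it takes $O(\log^3n)$ bit operations per letter in the worst case;

iii) it uses $O(n\log n)$ bits of memory and no precomputed table.}

\medskip
Proof. Part i) follows from Lemma 3 and (\ref{cover}). By (D2), going to $\Lambda$ takes $O(n)$ instructions and each letter takes $O(1)$ more. The matrices have constant dimension and entries of $O(\log n)$ bits. A product of $h$ of them has entries of $O(h\log n)$ bits. Each level of the tree therefore occupies $O(n\log n)$ bits and costs $O(M(n\log n))$ operations. There are $O(\log n)$ levels, of which two are kept at a time, and one final exact division. Together with (D3) this gives ii) and iii). Theorem 1 is proved.

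\section{Fast Decoding}

We first solve a general problem. A vector is multiplied by a sequence of small matrices, and each matrix may depend on the signs seen so far. No assumption on conditioning or on the absence of ties is made.

\medskip
{\bf Lemma 4.} {\it Fix $r$. Let $n\ge2$ and $b\ge\log n$, and let $y_0\in\mathbb Z^r$ have entries of $O(nb)$ bits. Integer $r\times r$ matrices $A_1,\dots,A_n$, whose rows have norm at most $2^b$, arrive one at a time. Put $y_t=A_ty_{t-1}$. One can output the sign ($-$, $0$ or $+$) of the first entry of each $y_t$ before reading $A_{t+1}$, using in total $O(M(nb)\log n)$ bit operations and $O(nb)$ bits of memory.}

\medskip
Proof. Enlarging $n$ and $b$ by constant factors, assume that $n$ is a power of two, $b$ is an integer and $2^b\ge8r^2$. Put $C=2r+2$. Repeated halving of $(0,n]$ gives a tree of {\it blocks} $(s,s+h]$. For such a block put $H=hb$. When its last matrix has arrived, we compute $A_{s+h}\cdots A_{s+1}$ from the products for its two halves. The rows of this product have norm at most $2^H$.

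A {\it request} to the block is an integer row $\varphi$ with $|\varphi|\le2^H$. The answer must be a floating-point number, with a mantissa of $O(H)$ bits, that approximates $\varphi y_s$ with relative error at most $2^{-CH}$. In particular it has the correct sign, and it is zero exactly when $\varphi y_s=0$. Exponents take $O(\log(nb))=O(b)$ bits. The sign required at time $t$ is obtained by sending the first row of $A_t$ to the block $(t-1,t]$.

The root answers by computing $\varphi y_0$ exactly and rounding. Any other block may {\it forward} a request to its parent. A left half forwards $\varphi$ itself. A right half forwards $\varphi$ times the matrix product of the left half. In both cases the new row has norm at most $2^{2H}$, and the parent returns $\varphi y_s$ with relative error at most $\delta=2^{-2CH}$. The block stores each row $\varphi$ that it has forwarded, together with the answer.

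On a request $\varphi\ne0$, the block first tries every linearly independent set of stored rows $\varphi_j$ whose span contains $\varphi$. It finds $\varphi=\sum\lambda_j\varphi_j$ by Cramer's rule. Put $E=\sum|\lambda_j\varphi_jy_s|$. From the stored answers, floating-point arithmetic with $2CH+O(1)$ bits gives numbers $\sigma$ and $\tilde E$ such that
$$
|\sigma-\varphi y_s|\le2\delta E,\qquad|\tilde E-E|\le2\delta E .
$$
Put $\vartheta=2^{-(2r+1)H}$. The trial {\it succeeds} if $|\sigma|\ge\vartheta\tilde E$, and then the block answers $\sigma$. If no trial succeeds, it forwards the request.

The answer of a successful trial is correct. If $E=0$, then $\sigma=\varphi y_s=0$. Otherwise
$$|\varphi y_s|\ge\vartheta(1-2\delta)E-2\delta E\ge\vartheta E/4,$$
so the relative error is at most $8\delta/\vartheta\le2^{-CH}$. By induction from the root, all answers are correct.

Next we show that a block forwards at most $r^2$ requests. Apply Claim 1 to $y_s$. Suppose that $\varphi$ lies in the span of the stored rows of its own class, and consider a trial that uses only such rows. Then
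$$
E\le r\cdot2^{rH}\cdot r2^{rH}|\varphi y_s|\le\frac{|\varphi y_s|}{8\vartheta}.
$$
Hence $|\sigma|\ge|\varphi y_s|/2\ge\vartheta\tilde E$, and the trial succeeds. So the stored rows of each class are linearly independent, and there are at most $r^2$ stored rows in all.

It follows that each block receives at most $2r^2$ requests and makes $O(1)$ trials for each. All its work, including its matrix product, costs $O(M(H))$. Summing over the tree gives the time bound.

Only the blocks that contain the current time, and the products for their left siblings, need to be kept. This takes $O(H)$ bits per level and $O(nb)$ bits in all. If the levels are stored in increasing order, the data of a block can be reached in $O(H)$ head moves. The lemma is proved.

\medskip
The decoding program uses the registers $R$ and $Z$ of Section 3 and one more register $X$. Initially $X=0$, $Z=Z_0$, and $R$ is the given rank, $0\le R<|S|$. The program goes to $\Lambda$. Having decoded a prefix $u$, it tries the letters $a$ in increasing order. For each one it goes to $ua$ and performs $X\leftarrow R-Z^*$. If $X<0$, the next letter is $a$. Otherwise it performs $R\leftarrow R-Z^*$ and tries the next letter.

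The decoder clears the denominators of the initial vector $(X,R,Z)$ and of each instruction by positive integer factors. It passes the resulting matrices to the algorithm of Lemma 4, which supplies the signs of $X$.

\medskip
{\bf Theorem 2.} {\it For every D-finite family of sources, this decoder has the following properties:

i) on input $code(x)$ it outputs $x$;

ii) it takes $O(n\log^3n)$ bit operations in the worst case, that is, $O(\log^3n)$ per letter;

iii) it uses $O(n\log n)$ bits of memory and no precomputed table.}

\medskip
Proof. Whenever a prefix $u$ has just been decoded, $R$ is the rank of $x$ among the words of $S$ that begin with $u$. This follows by induction from Lemma 3, since the program subtracts $N(ua)$ for exactly those letters $a$ that precede the next letter of $x$. Positive factors do not change signs, so the decoder makes the same choices as the program. This proves i).

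There are $O(n)$ instructions, of constant dimension and with entries of $O(\log n)$ bits. The initial vector has $O(n)$ bits. Lemma 4 with $b=O(\log n)$, together with (D3), gives ii) and iii). Theorem 2 is proved.

\section{Examples of Sources}

A {\it weight} is a function $w(x)$ that adds up fixed integers attached to the letters of $x$. For a finite automaton, the integers may instead be attached to the transitions. A {\it constraint} is an equality or inequality between a weight and a bound. The bound is a parameter of the source, supplied together with $n$.

\medskip
{\bf Theorem 3.} {\it The following families are D-finite, so that Theorems 1 and 2 apply to them:

i) the words of length $n$ that are accepted by a fixed deterministic finite automaton and satisfy a fixed number of constraints;

ii) the words of length $n$ that lie in a fixed $LL(j)$ language, for any $j$, and satisfy a fixed number of constraints;

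iii) the walks of length $n$ in $\mathbb N^d$ from the origin to itself with a fixed finite set of steps, provided that the walks from the origin with the reversed steps, counted by length and endpoint, form a D-finite array.}

\medskip
Proof. Since the length is prescribed, we may add a constant to the weight of every letter or transition. So all constraints can be put in the form $w_i(x)\le h_i$ with nonnegative weights. Write them together as $w(x)\le h$.

i) Make the automaton complete. The series $G_q(z,t)=\sum z^{|v|}t^{w(v)}$, summed over the words $v$ accepted from the state $q$, is rational. If $u$ leads to $q$, then $N(u)$ is the coefficient of $G_q/\prod_i(1-t_i)$ with index $(n-|u|,h-w(u))$.

ii) Apart from the empty word, the language has an $LL(j)$ grammar in Greibach normal form, possibly with a larger $j$ [16]. Remove its useless nonterminals. The grammar is unambiguous. The $i$-th step of a leftmost derivation produces the $i$-th letter. That step is determined by the letters $i,\dots,i+j-1$ and the first $j$ pending nonterminals.

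Write $u=u'u''$ with $|u''|=\min(|u|,j-1)$. Either the parser rejects $u$, and we use the zero array, or all words with prefix $u$ are derived through one sentential form $u'\alpha$. Write $\alpha=\alpha'\alpha''$ with $|\alpha'|=\min(|\alpha|,j-1)$. Let $k_X$ be the number of occurrences of the nonterminal $X$ in $\alpha''$.

Let $G_X(z,t)$ count the words derived from $X$. Let $G_{\alpha',u''}(z,t)$ count the words derived from $\alpha'$ that begin with $u''$. These are series of unambiguous context-free languages, hence algebraic [17]. No nonterminal derives the empty word, so $N(u)$ is the coefficient of
$$
G_{\alpha',u''}(z,t)\,\prod_X\frac1{1-s_XG_X(z,t)}\,\prod_i\frac1{1-t_i}
$$
with index $(n-|u'|,\,h-w(u'),\,(k_X))$ in the variables $(z,t,s)$. There are finitely many pairs $(\alpha',u'')$.

iii) If $u$ stays in $\mathbb N^d$ and ends at $p$, then $N(u)$ is the number of reversed walks of length $n-|u|$ from the origin to $p$. If the last step of $u$ leaves $\mathbb N^d$, both numbers are zero.

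In each case a letter changes the index by a bounded vector. The change is found from a finite control and, in ii), a bounded part of a stack. This gives (D2) and (D3). Theorem 3 is proved.

\medskip
Part i) contains the Markov types of fixed order, where the weights count the occurrences of each block of a fixed length. It also contains run-length limited words of given weight, DNA words with bounded runs and given GC-content, and words of bounded energy over a fixed set of integer amplitudes. Part iii) applies to Kreweras and Gessel excursions [18, 19].

\section{Deterministic Context-Free Sources}

In Theorem 3, the order of the symbols deep in the stack did not affect the counts. For a general deterministic pushdown automaton it does, and the following language exploits this.

For $u\in\{\mathtt a,\mathtt b,\mathtt c\}^*$, let $\tau(u)$ be the set of binary words that can be produced as follows. Read $u$ from right to left, keeping a switch that is initially $0$.
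\begin{itemize}
\item The letter $\mathtt c$ produces an arbitrary bit and sets the switch to that bit.
\item If the switch is $0$, each of $\mathtt a$ and $\mathtt b$ produces $0$.
\item If the switch is $1$, then $\mathtt a$ produces $00$ and $\mathtt b$ produces an arbitrary bit.
\end{itemize}
With $v$ ranging over binary words, put
$$
L_*=\{u\#_0v:\ v\in\tau(u)\}\ \cup\ \{u\#_1v\}\ \cup\ \{u\#_2v:\ v\notin\tau(u)\},
$$
and order the alphabet by $\mathtt a<\mathtt b<\mathtt c<\#_0<\#_1<\#_2<0<1$. A deterministic pushdown automaton recognizes $L_*$ by pushing $u$ and then popping it against $v$.

SETH asserts that for every $\delta>0$ there is a $j$ such that $j$-SAT with $\nu$ variables cannot be solved in time $O(2^{(1-\delta)\nu})$. We use the following consequence of it, proved in [20]. For no $\delta>0$ can Subset Sum with $m$ positive integers and target $t$ be solved in time $t^{1-\delta}m^{O(1)}$.

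\medskip
{\bf Theorem 4.} {\it i) For every fixed deterministic context-free language $L$, lexicographic ranking and unranking in $L\cap A^n$ take $O(n^2\log^2n)$ bit operations.

ii) If SETH holds, then for no $\varepsilon>0$ can either task be performed for $L_*$ in time $O(n^{2-\varepsilon})$.}

\medskip
Proof. i) We use a deterministic automaton in a standard normal form (see [21], Chapter 10). Each move replaces the top stack symbol by at most two symbols, and the bottom marker is never removed. Each state is either silent or reads a letter. The automaton never blocks or loops, and its final states are reading states. Since it does not loop, a silent run lasts $O(1)$ moves unless it goes below its starting height. So a word of length $n$ takes $O(n)$ moves.

For a stack $\alpha$, let $V(\alpha)$ be the column whose entry at the state $p$ counts, by length, the words accepted from $(p,\alpha)$. If reading $u$ leads to $(p,\alpha)$, then $N(u)$ is the coefficient of $z^{n-|u|}$ in this entry. For a stack symbol $X$,
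$$
V(X\alpha)=g_X+G_XV(\alpha),
$$
with $V=0$ for the empty stack. Here $g_X$ counts the accepting runs that never uncover $\alpha$, and the matrix $G_X$ counts the runs up to the moment when $\alpha$ is uncovered. By determinism and [17], their entries are algebraic series.

These entries generate a finite extension of $\mathbb Q(z)$. Choose a basis $\omega_1=1,\omega_2,\dots$ of it that consists of monomials in the entries. Let $W(\alpha)$ be the column made of all the $\omega_l$ and all entries of the $\omega_lV(\alpha)$. There are a nonzero $\Delta\in\mathbb Z[z]$ and matrices $Q_X$ over $\mathbb Z[z]$, all of degree at most some constant $c_1$, such that
$$W(X\alpha)=\Delta^{-1}Q_XW(\alpha).$$
For a string $\beta$, write $Q_\beta$ for the corresponding product of matrices.

Halve the sequence of moves repeatedly into blocks, starting from a length $n'=O(n)$ that is a power of two. Suppose that a block $I$ of $h$ moves starts when $i$ letters have been read. Let $\alpha_I$ be the stack at that moment without its top $h$ symbols, or the empty stack if there are fewer. It is untouched during $I$. On entering $I$ we compute the coefficients of the Laurent series
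$$U_I=\Delta^{-2h}W(\alpha_I)$$
with exponents between $n-i-(2c_1+1)h$ and $n-i$.

If $J$ is a half of $I$, then $\alpha_J=\beta\alpha_I$ with $|\beta|\le h$, and
$$U_J=\Delta^{h-|\beta|}Q_\beta\,U_I .$$
The multiplier has degree at most $c_1h$, and $J$ starts at most $h/2$ letters later than $I$. So the coefficients stored for $I$ determine those needed for $J$. If $I$ is a single move, each possible next stack is $\beta\alpha_I$ with $|\beta|\le2$, and $W(\beta\alpha_I)=\Delta^{2-|\beta|}Q_\beta U_I$. Thus all the counts $N(ua)$ are known exactly before the next letter is needed. By (\ref{cover}), this suffices for both ranking and unranking.

At the root the stack $\alpha_I$ is empty, and we need $O(n)$ terms of each $\Delta^{-2n'}\omega_l$. They have numerators and a common denominator of $O(n)$ bits. The coefficients of each of the two factors satisfy a linear recurrence of bounded order with multipliers of $O(\log n)$ bits. So the root costs $O(M(n^2))$.

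For a block of $h$ moves, the multiplier has coefficients of $O(h)$ bits, and a balanced product computes it in $O(M(h^2))$ operations. All stored numbers therefore keep $O(n)$ bits. Applying the multiplier costs $O(M(hn))$ if polynomials are packed into integers. The sum over all blocks is $O(M(n^2)\log n)$, which proves i).

ii) We may assume $\varepsilon<1$. Let $s_1,\dots,s_m\in[1,t]$ be an instance of Subset Sum. Put $B=\lceil\sqrt t\,\rceil$ and write $s_i=Bp_i+q_i$ with $0\le q_i<B$. Let $u$ be the concatenation of the words $\mathtt b^{(m+1)q_i}\mathtt a^{p_i}\mathtt c$. Different choices in the definition of $\tau(u)$ produce different words, so
$$
\sum_{v\in\tau(u)}z^{|v|}=z^{|u|}\prod_{i=1}^m\bigl(1+2^{(m+1)q_i}z^{p_i}\bigr).
$$
Let $K_p$ be the number of words of length $\ell=|u|+p$ in $\tau(u)$. In base $2^{m+1}$, the digit of $K_p$ in position $q$ is the number of subsets with $\sum p_i=p$ and $\sum q_i=q$. There are no carries, since there are only $2^m$ subsets. So the instance is decided by the numbers $K_p$ with $p\ge0$ and $0\le t-Bp\le mB$. There are at most $m+1$ of them.

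Fix such a $p$, and put $n=|u|+1+\ell=O(m^2\sqrt t\,)$. Replacing $\#_2$ by $\#_0$ maps $L_*$ bijectively onto the regular language
$$L_0=\{\mathtt a,\mathtt b,\mathtt c\}^*\{\#_0,\#_1\}\{0,1\}^*.$$
The replacement does not change whether a word of length $n$ precedes $u\#_00^\ell$. So the number $\rho$ of words of $L_*\cap A^n$ that precede $u\#_00^\ell$ is a rank in $L_0\cap A^n$. Theorems 1 and 3 compute it in time $O(n\log^3n)$.

For each binary word $v$ of length $\ell$, with numerical value $(v)_2$, the rank in $L_*$ is
$$
code(u\#_1v)=\rho+K_p+(v)_2 .
$$
Ranking $u\#_10^\ell$ therefore reveals $K_p$. Moreover $K_p<2^\ell$, because no word of $\tau(u)$ begins with $01$. Hence unranking $\rho+2^\ell-1$ returns the word $u\#_1v$ with $(v)_2=2^\ell-1-K_p$, which also reveals $K_p$.

An algorithm with time $O(n^{2-\varepsilon})$ for either task would thus solve Subset Sum in time $t^{1-\varepsilon/2}m^{O(1)}$, contrary to SETH. Theorem 4 is proved.

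\medskip
The bijection between $L_*$ and $L_0$ is computable in linear time in both directions. So $L_*$ does have an exact enumerative code with $O(\log^3n)$ operations per letter, in a different order. The conditional quadratic cost in Theorem 4 comes from the lexicographic order itself.

\begin{center}
{\Large\bf References}
\end{center}

\begin{enumerate}
\item {\it Ryabko B.} ``Fast enumeration of combinatorial objects.'' arXiv:cs/0601069, 2006.
\item {\it Cover T.M.} ``Enumerative source encoding.'' IEEE Trans. Inform. Theory, v.19, pp.73--77, 1973.
\item {\it Harvey D., van der Hoeven J.} ``Integer multiplication in time $O(n\log n)$.'' Ann. of Math., v.193, pp.563--617, 2021.
\item {\it Medvedeva Yu.S., Ryabko B.Ya.} ``Fast enumeration algorithm for words with given constraints on run lengths of ones.'' Probl. Inform. Transmission, v.46, 2010.
\item {\it Chudnovsky D.V., Chudnovsky G.V.} ``Approximations and complex multiplication according to Ramanujan.'' In: Ramanujan Revisited, Academic Press, 1988.
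\item {\it Zambonin G., Cust\'odio R., Moura L., Panario D.} ``Ranking and unranking Lyndon words by coefficient extraction.'' arXiv:2612.32331.
\item {\it Goldberg A.V., Sipser M.} ``Compression and ranking.'' SIAM J. Comput., v.20, pp.524--536, 1991.
\item {\it Ryabko B.} ``A general method for the development of constrained codes.'' IEEE Trans. Inform. Theory, v.71, pp.3510--3515, 2025.
\item {\it Immink K.A.S.} ``A practical method for approaching the channel capacity of constrained channels.'' IEEE Trans. Inform. Theory, v.43, pp.1389--1399, 1997.
\item {\it Ryabko B.} ``Arithmetic coding as a tool for accelerating constrained codes.'' arXiv:2612.50020.
\item {\it van Hoeij M.} ``Finite singularities and hypergeometric solutions of linear recurrence equations.'' J. Pure Appl. Algebra, v.139, pp.109--131, 1999.
\item {\it Sch\"onhage A.} ``Schnelle Berechnung von Kettenbruchentwicklungen.'' Acta Informatica, v.1, pp.139--144, 1971.
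\item {\it Frank A., Tardos \'E.} ``An application of simultaneous diophantine approximation in combinatorial optimization.'' Combinatorica, v.7, pp.49--65, 1987.
\item {\it Lipshitz L.} ``The diagonal of a D-finite power series is D-finite.'' J. Algebra, v.113, pp.373--378, 1988.
\item {\it Lipshitz L.} ``D-finite power series.'' J. Algebra, v.122, pp.353--373, 1989.
\item {\it Rosenkrantz D.J., Stearns R.E.} ``Properties of deterministic top-down grammars.'' Information and Control, v.17, pp.226--256, 1970.
\item {\it Chomsky N., Sch\"utzenberger M.P.} ``The algebraic theory of context-free languages.'' In: Computer Programming and Formal Systems, North-Holland, 1963.
\item {\it Bousquet-M\'elou M., Mishna M.} ``Walks with small steps in the quarter plane.'' Contemp. Math., v.520, pp.1--39, 2010.
\item {\it Bostan A., Kauers M.} ``The complete generating function for Gessel walks is algebraic.'' Proc. Amer. Math. Soc., v.138, pp.3063--3078, 2010.
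\item {\it Abboud A., Bringmann K., Hermelin D., Shabtay D.} ``SETH-based lower bounds for Subset Sum and Bicriteria Path.'' ACM Trans. Algorithms, v.18, no.1, 2022.
\item {\it Hopcroft J.E., Ullman J.D.} ``Introduction to Automata Theory, Languages, and Computation.'' Addison-Wesley, 1979.
\end{enumerate}

\end{document}
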